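# Broadcasting without a root: the factor of i.i.d. threshold for the free Ising state on unimodular transitive graphs

Claude

*Autonomous unpublished manuscript*

On a tree, the free boundary Ising state can be sampled by passing a bit outward from a root through noisy edges. We ask when the free state can be sampled with no root, that is, as a factor of i.i.d. We answer this at all temperatures but one, on every Cayley graph and, more generally, on every unimodular transitive graph. Let $\beta_*$ be the inverse temperature at which the two-point function stops being square summable. The free state is a factor of i.i.d. for $\beta<\beta_*$ and is not one for $\beta>\beta_*$. The same point separates extremality from nonextremality. If the graph is also nonamenable, the free state is a weak limit of factors of i.i.d. exactly when $\beta\le\beta_*$. On any transitive graph, $\beta_*$ exceeds the uniqueness threshold if and only if the graph is nonamenable, which confirms a suggestion of Evans, Kenyon, Peres and Schulman. The proofs use the inversion of an innovation process and a correlation inequality involving two temperatures.

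## 1. Introduction

Suppose that every vertex of a graph holds an independent random label, and that each vertex must choose a spin $\pm1$ by applying one common rule to the labels around it. We ask when the spins can be made to follow the free boundary Ising state.

Throughout, $\Gamma=(V,E)$ is an infinite, connected, locally finite graph. On a finite set $\Lambda\subset V$, the Ising measure gives a configuration $\sigma$ a weight proportional to $\exp(\beta\sum\sigma_x\sigma_y)$, where the sum is over the edges inside $\Lambda$. Its limit as $\Lambda\uparrow V$ is the *free state* $\mu_\beta$. On a tree this is the broadcast process studied by Evans, Kenyon, Peres and Schulman [11]: the root gets a fair spin, and every other vertex disagrees with its parent with probability $(1-\theta)/2$, where $\theta=\tanh\beta$. The law of the output does not depend on the root, but the procedure does.

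Fix a group $\mathscr A$ of automorphisms of $\Gamma$. A random field on $V$ is a *factor of i.i.d.*, or simply a *factor*, if it has the law of $\Phi(Z)$, where the labels $(Z_v)_{v\in V}$ are i.i.d., $\Phi$ is measurable, and $\Phi(gZ)=g\Phi(Z)$ a.s. for each $g\in\mathscr A$.

A *kernel* is a real function on $V\times V$. Inequalities between kernels are entrywise, $\|K\|$ is the operator norm on $\ell^2(V)$, and "invariant" refers to $\mathscr A$. Fix a vertex $o$. A transitive group $\mathscr A$ is *unimodular* if every nonnegative invariant kernel satisfies the mass transport identity

$$\sum_v K(o,v)=\sum_v K(v,o). \tag{1}$$

A finitely generated group acting on any of its Cayley graphs is an example; see [19], Chapter 8.

Write $G_\beta(x,y)=\mathbf E_{\mu_\beta}[\sigma_x\sigma_y]$. For a transitive graph define

$$\beta_*:=\sup\Big\{\beta:\ \sum_v G_\beta(o,v)^2<\infty\Big\}. \tag{2}$$

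**THEOREM 1.1.** *Let $\mathscr A$ be transitive and unimodular.*

(i) *If $\beta<\beta_*$, then $\mu_\beta$ is a factor of i.i.d. and is extremal.*

(ii) *If $\beta>\beta_*$, then $\mu_\beta$ is not a factor of i.i.d. and is not extremal.*

On the $(b+1)$-regular tree $G_\beta(x,y)=\theta^{\operatorname{dist}(x,y)}$, so $\beta_*$ is the reconstruction threshold $b\theta^2=1$. Theorem 1.1 makes no assertion at $\beta=\beta_*$. It follows from two results that need no symmetry.

**THEOREM 1.2.** *Suppose that $\|G_\beta\|<\infty$. Let $\sigma$ have law $\mu_\beta$, and let $\xi=(\xi_v)$ be i.i.d. Brownian motions independent of $\sigma$. There is a family $B=(B_v)$ of i.i.d. Brownian motions such that each of $B$ and $(\sigma,\xi)$ is a.s. a measurable function of the other. Both functions commute a.s. with every automorphism of $\Gamma$, so $\mu_\beta$ is a factor of i.i.d. Moreover, $\mu_\beta$ is extremal.*

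**THEOREM 1.3.** *On every graph $\Gamma$, for $0<\alpha<\beta$,*

$$\|G_\alpha\|\le\frac{2\beta}{\beta-\alpha}\,\sup_z\sum_v G_\alpha(z,v)\,G_\beta(z,v). \tag{3}$$

We use (3) on both sides of the threshold. Below $\beta_*$ it supplies the hypothesis of Theorem 1.2. When $\alpha$ approaches $\beta_*$ and $\beta>\beta_*$ is fixed, it shows that $G_\beta$ is too large to be the covariance of a factor.

The graph is *nonamenable* if $h:=\inf_S|\partial S|/|S|>0$, where $S$ ranges over finite nonempty sets and $\partial S$ is the edge boundary. On such graphs the obstruction can be seen in finitely many correlations.

**THEOREM 1.4.** *Let $\Gamma$ be nonamenable, and let $\mathscr A$ be transitive and unimodular. The following are equivalent:*

(a) *$\beta\le\beta_*$;*

(b) *$\mu_\beta$ is a weak limit of $\{\pm1\}$-valued factors of i.i.d.;*

(c) *every nonnegative, symmetric, invariant kernel $K$ of finite range satisfies*

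$$\sum_v K(o,v)\,G_\beta(o,v)\le\|K\|. \tag{4}$$

Let $\beta_c$ be the threshold for uniqueness of the Gibbs state. Section 9 of [11] asks which graphs have an interval of temperatures with several Gibbs states and an extremal free state. It proposes nonamenability as the answer for transitive graphs. This is correct.

**THEOREM 1.5.** *Let $\Gamma$ be transitive. If $\Gamma$ is nonamenable, then $\beta_c<\beta_*$, and for $\beta_c<\beta<\beta_*$ the free state is extremal and a factor of i.i.d. If $\Gamma$ is amenable, then $\beta_c=\beta_*$, and for $\beta>\beta_c$ the free state is not extremal.*

*Organization.* Section 2 reviews earlier work. Section 3 deduces Theorem 1.1 from Theorems 1.2 and 1.3, and Section 4 gathers correlation inequalities. Theorems 1.2–1.5 are proved in Sections 5–8. Section 9 lists what is left open.

## 2. Background

**2.1. Factors on trees.** The free state on the $(b+1)$-regular tree is extremal exactly when $b\theta^2\le1$ [7]. On a general tree the branching number determines the threshold [11]. Lyons [18] discussed the factor question on regular trees and gave Sly's proof that the free state is not a factor when $b\theta^2>1$. This also follows from the correlation bound of Backhausz, Szegedy and Virág [5].

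Nam, Sly and Zhang [21] constructed a factor for large $b$ when $b\theta^2$ is below a small constant, and conjectured that $b\theta^2=1$ is the threshold. A recent preprint [23] proves their conjecture, including the case of equality. It is the closest predecessor of Theorem 1.1.

**2.2. Other graphs.** The plus state is always a factor [13], and hence so is the free state when $\beta<\beta_c$. On amenable transitive graphs the free state is the even mixture of the plus and minus states [25], so there Theorem 1.1 and Theorem 1.5 follow from known results.

For nonamenable graphs, Schonmann [26] studied multiple phase transitions under a quantitative nonamenability hypothesis, and Hutchcroft [15] proved continuity at $\beta_c$ in the unimodular case. The threshold for $\ell^2$-boundedness of a two-point function was introduced for percolation in [14]. The percolation counterpart of $\beta_c<\beta_*$ is the main result of [24]. We know [23] and [24] only through their stated results. Nothing below depends on them, and their methods may overlap with ours.

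**2.3. Sources of the method.** The process in Section 5 is Eldan's stochastic localization [10], which was applied to the factor problem in [21]. Bauerschmidt and Dagallier [6] used the Ding–Song–Sun inequality to control the covariance along such a flow. Lipschitz bounds for its solution map are studied in [20]. Our argument avoids comparing solutions in different volumes.

Lemma 6.1 is a variant of the Aizenman–Graham inequality [4]. It applies the Simon–Lieb inequality in a random set, in the spirit of [9], and we integrate it along characteristics as in [2]. Section 8 follows Hutchcroft's strategy [14] of comparing the $\ell^1$ and $\ell^2$ norms, with a counting argument akin to Kesten's pattern theorem [16].

## 3. The operator norm and proof of Theorem 1.1

Let $\Gamma$ be transitive of degree $d$, with adjacency matrix $A$, and put $\lambda(\alpha)=\|G_\alpha\|$. By (3) and monotonicity in $\beta$, the norm $\lambda(\alpha)$ is finite for $\alpha<\beta_*$. Conversely, a bounded kernel has square summable rows. Hence $\beta_*=\sup\{\alpha:\lambda(\alpha)<\infty\}$.

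In finite volume $0\le\partial_\beta G\le GAG$, by Lemma 4.3 below. So $1/\|G\|$ decreases at rate at most $d$, starting from $1$ at $\beta=0$. Letting the volume grow gives $\beta_*\ge1/d$ and

$$\lambda(\alpha)\ge\frac1{d(\beta_*-\alpha)}\qquad(\alpha<\beta_*). \tag{5}$$

Now let $\mathscr A$ be unimodular, and write $\tau(K)=K(o,o)$. By (1), $\tau(KL)=\tau(LK)$ for invariant kernels that are both nonnegative or both bounded. The next lemma is standard.

**LEMMA 3.1.** *Let $K$ be a symmetric invariant kernel of finite range.*

(i) *If $R$ is bounded, invariant and positive semidefinite, then $|\tau(KR)|\le\|K\|\,\tau(R)$.*

(ii) *If $X$ is a real factor with mean zero and finite variance, then $|\sum_vK(o,v)\mathbf E[X_oX_v]|\le\|K\|\,\mathbf E[X_o^2]$.*

PROOF. Part (i) follows from $\tau(KR)=\tau(R^{1/2}KR^{1/2})$. For (ii), let $X^{(n)}_v$ be the conditional expectation of $X_v$ given the labels within distance $n$ of $v$. The covariance of $X^{(n)}$ is invariant and has finite range, so (i) applies to it. Let $n\to\infty$. $\square$

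PROOF OF THEOREM 1.1. Part (i) is Theorem 1.2, since $\lambda(\beta)<\infty$.

For (ii), fix $\beta>\beta_*$. For $0<\alpha<\beta_*$ write $G=G_\beta$, $H=G_\alpha$ and $\lambda=\lambda(\alpha)$. Theorem 1.3 gives

$$\tau(HG)\ge\frac{\beta-\beta_*}{2\beta}\,\lambda. \tag{6}$$

By (5), $\lambda\to\infty$ as $\alpha\uparrow\beta_*$. We show that either of the two properties would force $\tau(HG)=o(\lambda)$. Let $K$ be the restriction of $H$ to pairs at distance at most $r$. Then $\|K\|\le\lambda$, and $\tau(KG)\uparrow\tau(HG)$ as $r\to\infty$.

Suppose first that $\sigma$ is a factor. Given $\varepsilon>0$, choose $n$ with $\|\sigma_o-\sigma^{(n)}_o\|_2\le\varepsilon$. Let $q$ be the quadratic form in Lemma 3.1(ii). By polarization, $q(\sigma)-q(\sigma^{(n)})\le2\varepsilon\lambda$. Also $q(\sigma^{(n)})$ is at most the size of a ball of radius $2n$. As $q(\sigma)=\tau(KG)$, we get $\limsup_{\alpha\uparrow\beta_*}\tau(HG)/\lambda\le2\varepsilon$. For small $\varepsilon$ this contradicts (6).

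Suppose next that $\mu_\beta$ is extremal, which means that its tail is trivial. For finitely supported $f$ write $\sigma_f=\sum_vf(v)\sigma_v$, and set

$$R_L[f]=\inf_g\big\{\mathbf E[(\sigma_f-\sigma_g)^2]+L\|g\|_2^2\big\},$$

where $g$ is also finitely supported. This is a squared distance to a linear subspace, hence a quadratic form. It increases with $L$, and it is at most both $\mathbf E[\sigma_f^2]$ and $L\|f\|_2^2$. Its kernel $R_L$ is therefore invariant and positive semidefinite, with $\|R_L\|\le L$.

We claim that $\tau(R_L)\to1$ as $L\to\infty$. Otherwise there are $\varepsilon>0$ and $g_L$ with $\|g_L\|_2^2\le1/L$ and $\|\sigma_o-\sigma_{g_L}\|_2\le1-\varepsilon$. A weak limit point of $\sigma_{g_L}$ is tail measurable, because $g_L\to0$ pointwise. It has mean zero, so it vanishes. But it also lies within $1-\varepsilon$ of $\sigma_o$, which is impossible.

Thus $G-R_L$ is positive semidefinite with diagonal tending to zero, and $R_L\to G$ entrywise. Since $\tau(K^2)\le\tau(H^2)\le\lambda$ and $\tau(R_L^2)\le L$, Cauchy–Schwarz and Lemma 3.1(i) give

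$$\tau(KG)=\tau(KR_L)+\lim_{L'\to\infty}\tau\big(K(R_{L'}-R_L)\big)\le\sqrt{\lambda L}+\lambda\big(1-\tau(R_L)\big).$$

Let $r\to\infty$ and divide by $\lambda$. Then let $\alpha\uparrow\beta_*$, and finally $L\to\infty$. This again contradicts (6). $\square$

## 4. Tools from statistical mechanics

**4.1. Correlation inequalities.** We use the FKG and Griffiths inequalities freely; see [12]. By the latter, expectations of products of spins are nonnegative and increase with $\beta$ and with the edge set. Also $G(x,y)\ge G(x,z)G(z,y)$, and so $G(x,y)\ge(\tanh\beta)^{\operatorname{dist}(x,y)}$.

The upper bounds in the next lemma are Corollary 1.3 and a special case of Theorem 1.1 in Ding, Song and Sun [8]. They are proved there for finite graphs and pass to $\mu_\beta$ by weak convergence.

**LEMMA 4.1.** (i) *If $\mu_\beta$ is tilted by $\exp(\sum_vy_v\sigma_v)$, where $y$ is real and finitely supported, then the covariance of $\sigma_x$ and $\sigma_v$ lies in $[0,G_\beta(x,v)]$.*

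(ii) *Let $W$ be finite and $w\in W$. Changing $\sigma_w$ from $-1$ to $+1$ raises $\mathbf E[\sigma_x\mid\sigma_W]$ by at most $2G_\beta(x,w)$.*

**4.2. Random currents.** In this subsection $\Lambda$ is finite. For $S\subset\Lambda$, let $G^S$ be the two-point function of the subgraph induced by $S$, extended by zero, and let $G=G^\Lambda$.

A *current* $\mathbf n$ on $S$ assigns a nonnegative integer to each edge inside $S$. Its weight is $w(\mathbf n)=\prod_e\beta^{\mathbf n_e}/\mathbf n_e!$, and its *sources* are the vertices at which the incident values have odd sum. A list such as $xyab$ denotes the set of vertices that occur in it an odd number of times. Let $Z_S$ be the total weight of sourceless currents on $S$. The currents with source set $U$ have total weight $Z_S$ times the Ising expectation of $\prod_{u\in U}\sigma_u$ on $S$.

**LEMMA 4.2** (Switching lemma; see [1, 3]). *Let $x,y\in S\subset\Lambda$. Consider pairs of currents, $\mathbf n_1$ on $\Lambda$ with sources $U_1$ and $\mathbf n_2$ on $S$ with sources $U_2$, such that the support of $\mathbf n_1+\mathbf n_2$ connects $x$ to $y$ inside $S$. The sum of $w(\mathbf n_1)w(\mathbf n_2)$ over these pairs is unchanged if $U_1,U_2$ are replaced by $U_1\triangle xy$ and $U_2\triangle xy$.*

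Let $\mathbf Q^U_S$ give mass $w(\mathbf n_1)w(\mathbf n_2)/Z_S^2$ to each pair of currents on $S$ with sources $U$ and $\varnothing$. We drop the subscript when $S=\Lambda$. Connections $x\leftrightarrow y$ and the vertex set $\mathcal C(x)$ of the cluster of $x$ refer to $\mathbf n_1+\mathbf n_2$. By switching,

$$\mathbf Q^{xyab}[x\leftrightarrow a]=G(x,a)G(y,b),\qquad \mathbf Q^{uy}[x\leftrightarrow u]=G(u,x)G(x,y). \tag{7}$$

No current crosses the boundary of a cluster. Hence, if $U\subset C$, $U'\subset\Lambda\setminus C$, and the event $\mathcal E$ concerns only edges inside $\Lambda\setminus C$, then

$$\mathbf Q^{U\cup U'}[\mathcal C(x)=C,\ \mathcal E]=\mathbf Q^U[\mathcal C(x)=C]\ \mathbf Q^{U'}_{\Lambda\setminus C}[\mathcal E]. \tag{8}$$

For an edge $e=\{a,b\}$ put

$$D_{xy}(a,b)=\mathbf Q^{xyab}[x\leftrightarrow a,\ a\not\leftrightarrow b],\qquad \Omega_e(x,y)=|G(x,a)G(y,b)-G(x,b)G(y,a)|.$$

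Sums over $a\sim b$ run over ordered pairs of neighbors. Part (i) of the next lemma is a form of the Simon–Lieb inequality. The two bounds in part (ii) are due to Lebowitz; see [17] for the lower one.

**LEMMA 4.3.** (i) *For $x\in S\subset\Lambda$ and $v\in\Lambda$,*

$$G(x,v)\le G^S(x,v)+\beta\sum_{a\sim b,\ a\in S,\ b\notin S}G^S(x,a)\,G(b,v).$$

(ii) *We have $\partial_\beta G(x,y)=\sum_{a\sim b}D_{xy}(a,b)$, and $\sum_e\Omega_e\le\partial_\beta G\le GAG$.*

PROOF. (i) Take $\mathbf n_1$ on $\Lambda$ with sources $xv$, and a sourceless $\mathbf n_2$ on $S$. After division by $Z_\Lambda Z_S$ their total weight is $G(x,v)$. The pairs connecting $x$ to $v$ inside $S$ contribute $G^S(x,v)$. For every other pair there is an edge $ab$ leaving $S$ such that $\mathbf n_1(ab)\ge1$ and $x$ is connected to $a$ inside $S$. Lowering $\mathbf n_1(ab)$ by one divides the weight by at most $\beta$. Switching between $x$ and $a$ then bounds the contribution of this edge by $\beta G^S(x,a)G(b,v)$.

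(ii) By (7), the covariance of $\sigma_x\sigma_y$ and $\sigma_a\sigma_b$ equals $\mathbf Q^{xyab}[a\not\leftrightarrow b]$. On this event, parity forces $\mathcal C(a)$ to contain one of $x,y$ and $\mathcal C(b)$ to contain the other. The covariance is therefore $D_{xy}(a,b)+D_{xy}(b,a)$, which gives the identity. Again by (7), $D_{xy}(a,b)\le G(x,a)G(y,b)$ and $\Omega_e(x,y)=|D_{xy}(a,b)-D_{xy}(b,a)|$. $\square$

By Fatou's lemma, the infinite-volume functions satisfy

$$G_\beta(x,y)-G_{\beta'}(x,y)\ge\int_{\beta'}^\beta\sum_e\Omega_{e,t}(x,y)\,dt\qquad(\beta'<\beta), \tag{9}$$

where $\Omega_{e,t}$ is formed from $G_t$.

## 5. Inverting the innovations: Proof of Theorem 1.2

Write $G=G_\beta$. Observe each spin through the noisy channel $Y_x(t)=t\sigma_x+\xi_x(t)$. For $\Lambda$ finite or equal to $V$, let $\mathcal F^\Lambda_t$ be generated by the observations in $\Lambda$ up to time $t$. The *innovations* are

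$$B^\Lambda_x(t)=Y_x(t)-\int_0^t\mathbf E[\sigma_x\mid\mathcal F^\Lambda_s]\,ds\qquad(x\in\Lambda).$$

They are continuous $\mathcal F^\Lambda_t$-martingales with the same covariations as the $\xi_x$. By Lévy's theorem they are independent Brownian motions.

Put $B=B^V$. This is a function of $(\sigma,\xi)$, and the joint law of $(\sigma,\xi,B)$ is invariant under all automorphisms. Since $\sigma_x=\lim_tY_x(t)/t$, the family $Y$ determines $(\sigma,\xi)$. So it suffices to show that $Y_x(T)$ is a.s. a function of $B$, for each $x$ and $T$. Invariance of the joint law then makes the inverse map equivariant.

Let $\|\cdot\|_T$ denote the supremum norm on $[0,T]$. By martingale convergence and bounded convergence, for every $v$,

$$\mathbf E\|B^\Lambda_v-B_v\|_T^2\to0\qquad\text{as }\Lambda\uparrow V. \tag{10}$$

Let $\Lambda\ni x$ be finite. By Bayes' formula, $\mathbf E[\sigma_v\mid\mathcal F^\Lambda_t]=m_v(Y_\Lambda(t))$, where $m_v(y)$ is the mean of $\sigma_v$ under $\mu_\beta$ tilted by $\exp(\sum_{u\in\Lambda}y_u\sigma_u)$. Lemma 4.1(i) gives $0\le\partial m_v/\partial y_u\le G(v,u)$. Hence the equation

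$$y(t)=b(t)+\int_0^tm(y(s))\,ds$$

in $\mathbb R^\Lambda$ has a unique solution for each continuous input $b$. Write $\Phi_\Lambda(b)=y_x(T)$, so that $Y_x(T)=\Phi_\Lambda(B^\Lambda)$. The solutions for two inputs satisfy

$$|y_v(t)-y'_v(t)|\le\|b_v-b'_v\|_T+\int_0^t\sum_{u\in\Lambda} G(v,u)\,|y_u(s)-y'_u(s)|\,ds\qquad(t\le T).$$

Iterating, we obtain

$$|\Phi_\Lambda(b)-\Phi_\Lambda(b')|\le\sum_{v\in\Lambda}k_v\|b_v-b'_v\|_T,\qquad k_v:=e^{TG}(x,v). \tag{11}$$

The constants $k_v$ do not depend on $\Lambda$, and $\sum_vk_v^2\le e^{2T\|G\|}<\infty$.

Fix a finite set $U$ and take $\Lambda\supset U$. Let $\Psi_\Lambda(b_U)$ be the average of $\Phi_\Lambda(b)$ over independent Brownian inputs at the vertices of $\Lambda\setminus U$. The Efron–Stein inequality, (11) and Doob's inequality give

$$\mathbf E\big|Y_x(T)-\Psi_\Lambda(B^\Lambda_U)\big|^2\le4T\sum_{v\notin U}k_v^2.$$

The function $\Psi_\Lambda$ inherits the bound (11) and depends only on the coordinates in $U$. So by (10), $\Psi_\Lambda(B^\Lambda_U)-\Psi_\Lambda(B_U)\to0$ in $L^2$ as $\Lambda\uparrow V$. Note that this does not require $\Psi_\Lambda$ to converge. As $\Psi_\Lambda(B_U)$ is a function of $B$, we conclude that

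$$\mathbf E\big|Y_x(T)-\mathbf E[Y_x(T)\mid B]\big|^2\le4T\sum_{v\notin U}k_v^2.$$

The right-hand side tends to zero as $U\uparrow V$, so $Y_x(T)$ is a function of $B$.

It remains to prove extremality. We combine Lemma 4.1(ii) with a covariance comparison of Newman [22]. Let $U$ and $W$ be disjoint finite sets, and let $F$ be a function of $\sigma_U$ with $|F|\le1$. Put

$$f=\mathbf E[F\mid\sigma_W],\qquad\Sigma=\sum_{x\in U}\sigma_x,\qquad a_w=\sum_{x\in U}G(x,w),\qquad L=\sum_{w\in W}a_w\sigma_w.$$

The functions $\Sigma\pm F$ are increasing, and by FKG so are their conditional expectations given $\sigma_W$. Raising $\sigma_w$ therefore changes $f$ by no more than it changes $\mathbf E[\Sigma\mid\sigma_W]$, which is at most $2a_w$. Thus $L\pm f$ are increasing. By FKG,

$$0\le\operatorname{Cov}(\Sigma+F,L-f)+\operatorname{Cov}(\Sigma-F,L+f)=2\sum_{w\in W}a_w^2-2\operatorname{Var}f.$$

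Since $\sum_{w\in V}a_w^2<\infty$, the variance of $f$ tends to zero uniformly as $W$ recedes to infinity. Hence the tail is trivial. $\square$

## 6. The two-temperature inequality: Proof of Theorem 1.3

We work on a finite set $\Lambda$ and absorb the inverse temperature into the two-point function. Put $F^S_t=t\,G^S_t$ and $F_t=F^\Lambda_t$. Call a nonnegative matrix $L$ on $\Lambda$ *$t$-admissible* if

$$L(x,u)\le\sum_{a\sim b,\ a\in S,\ b\notin S}F^S_t(x,a)\,L(b,u)$$

whenever $x\in S\subset\Lambda$ and $u\in\Lambda\setminus S$.

**LEMMA 6.1.** *If $L$ is $t$-admissible, then $LF_t\le m\,\partial_tF_t$, where $m=\max_z(LF_t)(z,z)$.*

PROOF. All currents are at inverse temperature $t$, and $G=G^\Lambda_t$. Fix $x,y,u$ and neighbors $a,b$. Decomposing according to the cluster of $x$ and using (8),

$$D_{xy}(a,b)=\sum_C\mathbf Q^{xa}[\mathcal C(x)=C]\ G^{\Lambda\setminus C}(b,y).$$

Multiply by $G(b,u)\ge G^{\Lambda\setminus C}(b,u)$, and apply (7) in $\Lambda\setminus C$. With (8) this gives

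$$\begin{aligned}D_{xy}(a,b)\,G(b,u)&\ge\mathbf Q^{xauy}[x\leftrightarrow a,\ u\leftrightarrow y,\ u\leftrightarrow b,\ x\not\leftrightarrow u]\\&=\sum_{C:\ b\in C,\ x,a\notin C}\mathbf Q^{uy}[\mathcal C(u)=C]\ G^{\Lambda\setminus C}(x,a).\end{aligned}$$

In the second line we decomposed according to the cluster of $u$.

Now multiply by $tL(b,u)$, sum over $a\sim b$, and use admissibility with $S=\Lambda\setminus C$. The result is

$$t\sum_{a\sim b}D_{xy}(a,b)\,L(b,u)G(u,b)\ge L(x,u)\,\mathbf Q^{uy}[x\not\leftrightarrow u]=L(x,u)\big[G(u,y)-G(u,x)G(x,y)\big].$$

Sum over $u$. Since $\sum_uL(z,u)G(u,z)\le m/t$ for every $z$, Lemma 4.3(ii) yields $LG\le(m/t)(G+t\,\partial_tG)$. This is the assertion. $\square$

PROOF OF THEOREM 1.3. We may assume that the infinite-volume quantity

$$M:=\alpha\beta\,\sup_z\sum_vG_\alpha(z,v)G_\beta(z,v)$$

is finite. Put $s_0=(\beta-\alpha)/(2M)$. For a finite set $S$ let $H^S=F^S_\alpha$, and for $s\ge0$ with $s\|H^S\|<1$ define

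$$H^S_s=H^S(I-sH^S)^{-1}=\sum_{j\ge0}s^j(H^S)^{j+1}.$$

Note that $\partial_sH^S_s=(H^S_s)^2$. We prove by induction on $|\Lambda|$ that

$$s_0\|H^\Lambda\|<1\qquad\text{and}\qquad H^\Lambda_s\le F^\Lambda_{\alpha+Ms}\quad\text{for }0\le s\le s_0. \tag{12}$$

The first inequality gives (3) when $\Lambda\uparrow V$.

Assume (12) for all proper subsets of $\Lambda$, and drop the superscript $\Lambda$. Let $J$ be the interval of those $s\in[0,s_0]$ with $s\|H\|<1$.

*Step 1: for $s\in J$, the matrix $H_s$ is $t$-admissible for all $t\ge\alpha+Ms$.* Let $S\subset\Lambda$ and $u\in\Lambda\setminus S$. The column $f=H_s(\cdot,u)$ satisfies $f=H(\delta_u+sf)$. For $a\in S$, let $g(a)$ be the sum of $f$ over the neighbors of $a$ in $\Lambda\setminus S$. Lemma 4.3(i) at inverse temperature $\alpha$ gives $f\le sH^Sf+H^Sg$ on $S$. The matrix $(I-sH^S)^{-1}$ is nonnegative by the induction hypothesis. Hence $f\le H^S_sg\le F^S_tg$ on $S$, as required.

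*Step 2: for $s\in J$, the diagonal entries of $H_sF_{\beta-Ms}$ are at most $M$.* Call these entries $m_z(s)$, and let $m(s)$ be their maximum. Then $m(0)\le M$. Since $t:=\beta-Ms\ge\alpha+Ms$, Lemma 6.1 applies to $H_s$, and

$$m_z'(s)=\big[H_s(H_sF_t-M\partial_tF_t)\big](z,z)\le(m(s)-M)\,(H_s\,\partial_tF_t)(z,z).$$

The last factor is nonnegative and bounded on compact subintervals of $J$. Gronwall's inequality shows that $(m-M)^+$ vanishes on $J$.

*Step 3: the comparison.* Now take $t=\alpha+Ms$. Since $F_t\le F_{\beta-Ms}$, Step 2 and Lemma 6.1 give $H_sF_t\le M\partial_tF_t$. The matrix $E_s=H_s-F_{\alpha+Ms}$ therefore satisfies $E_0=0$ and

$$\partial_sE_s=H_s^2-M\partial_tF_t\le H_sE_s.$$

Apply Gronwall's inequality to the largest entry of $E_s^+$ to get $E_s\le0$ on $J$.

In particular, the entries of $H_s$ are at most $\beta$ throughout $J$. But $\|H_s\|=\|H\|/(1-s\|H\|)$, which would be unbounded on $J$ if $s_0\|H\|\ge1$. Hence $J=[0,s_0]$, and (12) holds. $\square$

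## 7. A local obstruction: Proof of Theorem 1.4

Each correlation of the free state is a supremum of continuous increasing functions of $\beta$. So $\mu_\beta$ is weakly left-continuous, and Theorem 1.1(i) shows that (a) implies (b). Lemma 3.1(ii), applied to the centered approximating fields, shows that (b) implies (c).

Suppose, for a contradiction, that (c) holds at some $\beta>\beta_*$. By symmetrization using (1), truncation, and monotonicity in the temperature,

$$\tau(KG_t)\le\|K\|\qquad\text{for all nonnegative invariant }K\text{ and all }t\le\beta. \tag{13}$$

Let $P=A/d$ and $\rho=\|P\|$. Nonamenability implies $\rho<1$; see [19], Chapter 6. Fix $\beta_1\in(\beta_*,\beta)$ and put $c=(\beta_1-\beta_*)/(2\beta_1)$. Choose $k$ with $4\rho^k\le c$, and put $\eta=\tanh^k(\beta_*/2)$.

Take $\alpha\in[\beta_*/2,\beta_*)$ and write $H=G_\alpha$, $\lambda=\lambda(\alpha)$. For $t\in[\beta_1,\beta]$ let $\psi=\psi(t)=\tau(HG_t)$. By (6) and (13),

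$$c\lambda\le\psi(t)\le\lambda.$$

We will show that $\psi$ grows at a rate of order $\lambda^2$, which is impossible for large $\lambda$.

Fix $t$. By (13),

$$\sum_vP^k(o,v)\big[(HG_t)(v,o)+(HG_t)(o,v)\big]=2\tau(P^kHG_t)\le2\rho^k\lambda\le\psi/2.$$

So some vertex $v$ within distance $k$ of $o$ has both $(HG_t)(v,o)\le\psi/2$ and $(HG_t)(o,v)\le\psi/2$. Let $o=v_0,\dots,v_l=v$ be a path with $l\le k$. Define probability measures on $V$ by

$$p_i(x)=\frac{H(o,x)\,G_t(x,v_i)}{z_i},\qquad z_i=(HG_t)(o,v_i).$$

Griffiths' inequality shows that $\eta\psi\le z_i\le\psi/\eta$. It also shows that $f(x)=H(v,x)/H(o,x)$ takes values in $[0,1/\eta]$.

The mean of $f$ under $p_0$ is $(HG_t)(v,o)/\psi\le1/2$. Its mean under $p_l$ is $\psi/z_l\ge2$. Hence $\|p_0-p_l\|_1\ge\eta$, and $\|p_{i-1}-p_i\|_1\ge\eta/k$ for some $i$. Let $e=\{v_{i-1},v_i\}$. Using $H(x,y)\ge H(o,x)H(o,y)$, we get

$$\begin{aligned}\sum_{x,y}H(x,y)\,\Omega_{e,t}(x,y)&\ge z_{i-1}z_i\sum_{x,y}\big|p_{i-1}(x)p_i(y)-p_i(x)p_{i-1}(y)\big|\\&\ge z_{i-1}z_i\,\|p_{i-1}-p_i\|_1\ \ge\ \eta^3c^2\lambda^2/k.\end{aligned}$$

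Now apply (1) to the kernel $(x,u)\mapsto\sum_y\sum_{e\ni u}H(x,y)\,\Omega_{e,t}(x,y)$. It follows that

$$\sum_yH(o,y)\sum_e\Omega_{e,t}(o,y)\ge\frac{\eta^3c^2\lambda^2}{2k}.$$

This holds for every $t\in[\beta_1,\beta]$, so (9) gives

$$\lambda\ge\psi(\beta)-\psi(\beta_1)\ge(\beta-\beta_1)\frac{\eta^3c^2}{2k}\,\lambda^2.$$

Thus $\lambda(\alpha)$ stays bounded as $\alpha\uparrow\beta_*$, contrary to (5). $\square$

## 8. The intermediate phase: Proof of Theorem 1.5

Let $\chi(\beta)=\sum_vG_\beta(o,v)$. On a transitive graph $\chi(\beta)$ is finite exactly when $\beta<\beta_c$ [2, 9]. Since $\lambda\le\chi$, we have $\beta_c\le\beta_*$.

If $\Gamma$ is amenable, testing $G_\beta$ on indicators of Følner sets gives $\lambda=\chi$, so $\beta_c=\beta_*$. The automorphism group of an amenable transitive graph is unimodular ([19], Chapter 8), and Theorem 1.1(ii) completes this case.

Let $\Gamma$ be nonamenable. By Theorem 1.2 we need only show that $\beta_c<\beta_*$. For $t<\beta_c$, summing first over $y$ and then over level sets gives

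$$\sum_y\sum_e\Omega_{e,t}(o,y)\ge\chi(t)\sum_{\{a,b\}\in E}|G_t(o,a)-G_t(o,b)|\ge h\,\chi(t)^2.$$

By (9), $\beta_c$ is finite and $\chi(\beta)\le1/(h(\beta_c-\beta))$ for $\beta<\beta_c$. If $\beta_*=\beta_c$, then (5) would give $\lambda\ge(h/d)\chi$ for all $\beta<\beta_c$. The following lemma rules this out.

**LEMMA 8.1.** *On a nonamenable transitive graph, $\lambda(\beta)/\chi(\beta)\to0$ as $\beta\uparrow\beta_c$.*

PROOF. Take $\beta\in[\beta_c/2,\beta_c)$, and let $P$ and $\rho<1$ be as in Section 7. We write $G$ as a sum over connected subgraphs, and show that most of them contain many segments shaped like a long random walk.

*Chains.* A *chain* from $x$ to $y$ is a finite connected subgraph $\gamma$ containing $x$ and $y$, with each edge marked odd or even, whose odd edges have source set $xy$. Its weight is $\omega(\gamma)=w(\gamma)\zeta(\gamma)$, where

$$w(\gamma)=(\sinh\beta)^{\#\mathrm{odd}}(\cosh\beta-1)^{\#\mathrm{even}},\qquad\zeta(S)=\mathbf E\exp\Big(-\beta\sum_{\{u,v\}\in E\text{ meeting }S}\sigma_u\sigma_v\Big).$$

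In finite volume $\zeta(S)=Z_{\Lambda\setminus S}/Z_\Lambda$. There $Z_\Lambda\,\omega(\gamma)$ is the weight of the currents with sources $xy$ whose cluster at $x$, with its parities, is $\gamma$. This gives the following facts.

(C1) The chains from $x$ to $y$ have total weight $G(x,y)$. Those containing $z$ have weight at most $G(x,z)G(z,y)$, by (7).

(C2) Intersecting pairs of chains, from $x$ to $a$ and from $b$ to $y$, have total weight at most $\min\{G(x,a)G(b,y),\,G(x,b)G(a,y)\}$, by switching between $a$ and $b$.

(C3) For finite $S$, the sum of $w(\gamma)\zeta(S\cup\gamma)$ over chains from $x$ to $y$ that avoid $S$ is at most $\zeta(S)G(x,y)$.

(C4) $\zeta(S)\ge e^{-\beta d|S|}$ and $\zeta(S\cup T)\ge\zeta(S)\zeta(T)$. Indeed, $Z_{\Lambda\setminus S}/Z_{\Lambda\setminus(S\cup T)}$ expands as a positive combination of correlations, so by Griffiths' inequalities it is largest when $S=\varnothing$.

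The inequalities pass to infinite volume by Fatou's lemma. The equality in (C1) also persists, because $\sum_zG(x,z)G(z,y)<\infty$ prevents weight from escaping to infinity.

*Scores.* Fix integers $n>r\ge1$. Below, $C$ denotes constants depending only on $\Gamma$ and $r$, and $C'$ may also depend on $n$.

Run a simple random walk $X_0,\dots,X_n$. Let $\pi$ be a uniformly chosen shortest path from $X_0$ to $X_n$ in the subgraph induced by the visited vertices. If $\pi$ has at least $2r+4$ vertices, split it into its first $r+1$ vertices $\pi'$, its last $r+1$ vertices $\pi''$, and the middle part $\kappa$. Since $\pi$ is shortest,

$$\pi\cap\{X_0,\dots,X_r\}\subset\pi',\qquad\pi\cap\{X_{n-r},\dots,X_n\}\subset\pi''. \tag{14}$$

Let $\nu(\kappa)$ be the probability of obtaining the oriented path $\kappa$, summed over all starting vertices. It is invariant under automorphisms and under reversal. Let $\Pi(a,b)$ be the total $\nu$-mass of paths from $a$ to $b$. The ends of $\kappa$ lie within distance $r+1$ of $X_0$ and $X_n$, so $\|\Pi\|\le C\rho^n$.

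Regard $\kappa$ as a chain with all edges odd. Say that a chain $\gamma$ from $x$ to $y$ *passes through* $\kappa$ if it consists of three vertex-disjoint chains joined end to end by two odd edges: one starting at $x$, then $\kappa$, then one ending at $y$. Define the *score*

$$N(\gamma)=\sum_{\kappa:\ \gamma\text{ passes through }\kappa}\frac{\nu(\kappa)}{\omega(\kappa)}.$$

Two applications of (C3) give

$$\sum_{\gamma:\,x\to y}\omega(\gamma)N(\gamma)\le\sinh^2\!\beta\,\,(GA\Pi AG)(x,y).$$

Call $\gamma$ *low* if $N(\gamma)\le k:=\rho^{n/2}\chi$. The contribution of the low chains to $G$ is a symmetric kernel with constant row sums, say $\eta\chi$. Applying Markov's inequality to the other chains,

$$\lambda\le\eta\chi+C\rho^n\chi^2/k=(\eta+C\rho^{n/2})\chi. \tag{15}$$

*Gluing.* To bound $\eta$, consider triples made of a low chain $\gamma_1$ from $o$ to some vertex $X_0$, a walk from $X_0$ with its path $\pi$, and a low chain $\gamma_2$ starting at $X_n$. Under the product weight, these triples have total mass $\eta^2\chi^2$. Call a triple *bad* if one of the following holds:

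1. $\gamma_1$ meets $\gamma_2$;
2. for some $j>r$, either $X_j\in\gamma_1$ or $X_{n-j}\in\gamma_2$;
3. $\operatorname{dist}(X_0,X_n)\le2r+2$.

Since $\|P^j\|=\rho^j$,

$$\sum_{a,b}P^j(a,b)\sqrt{G(o,a)G(o,b)}\le\rho^j\chi. \tag{16}$$

In (C2), bound the minimum by the geometric mean and sum over $y$ by Cauchy–Schwarz. Then (16) shows that case 1 has mass at most $\rho^n\chi^2$.

Next, $G(o,a)G(a,b)\le\min\{G(o,a),G(o,b)\}$. So (16) implies $\sum_bP^j(a,b)G(a,b)\le\rho^j$, the Ising analogue of a lemma of Schramm for percolation. By (C1), case 2 has mass at most $2\chi^2\sum_{j>r}\rho^j$. Case 3 has mass at most $C\rho^n\chi^2$.

Given a triple that is not bad, lay $\pi$ over $\gamma_1\cup\gamma_2$. Mark its new edges odd, and reverse the parity of those already present. By (14), $\gamma_1$ meets $\pi$ only in $\pi'$, and $\gamma_2$ meets it only in $\pi''$. The result is therefore a chain $\gamma$ that starts at $o$ and passes through $\kappa$. By (C4),

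$$\omega(\gamma_1)\,\omega(\gamma_2)\le C\,\omega(\gamma)/\omega(\kappa).$$

Given $\gamma$ and $\pi$, there are at most $4^r$ possibilities for $(\gamma_1,\gamma_2)$.

We also have $N(\gamma)\le2k+C'$. To see this, note that the paths meeting $\pi$ contribute at most $C'$ to the score. Any other path $\tilde\kappa$ through which $\gamma$ passes lies in one of the two chains, say $\gamma_1$. Then $\pi\cup\gamma_2$ is connected and avoids $\tilde\kappa$, so it lies wholly beyond $\tilde\kappa$. Hence $\gamma_1$ itself passes through $\tilde\kappa$.

Summing first over the walks with a given middle part, we find that the triples that are not bad have mass at most

$$C\sum_{\gamma\text{ from }o}\omega(\gamma)\,N(\gamma)\,\mathbf 1\{N(\gamma)\le2k+C'\}\le C(2k+C')\chi.$$

Altogether,

$$\eta^2\le2\sum_{j>r}\rho^j+C\rho^{n/2}+C'/\chi.$$

Now $\chi\to\infty$ as $\beta\uparrow\beta_c$, by left-continuity. In (15), let $\beta\uparrow\beta_c$, then $n\to\infty$, and then $r\to\infty$. $\square$

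## 9. Concluding remarks and unsolved problems

*The critical point.* We have not decided whether $\mu_{\beta_*}$ is a factor of i.i.d., or whether it is extremal. On regular trees it is both [7, 23], so the equality case of [23] is not contained in our results. On nonamenable unimodular transitive graphs, Theorem 1.4 shows only that $\mu_{\beta_*}$ is a weak limit of factors.

*Unimodularity.* The factor statement in Theorem 1.1(ii) is false for general transitive groups. Let $\mathscr A$ be the group of automorphisms of a regular tree that fix an end. Let each vertex copy its neighbor toward that end with probability $\theta$, and otherwise draw a fresh fair spin. This realizes $\mu_\beta$ as a factor for every finite $\beta$. Does nonextremality above $\beta_*$ still hold on all transitive graphs?

*Graphs without symmetry.* Theorems 1.2 and 1.3 hold on every graph, but the quantities in them are governed by the most strongly correlated parts of the graph. On an irregular tree they need not detect the branching number. Is there a cutset criterion, expressed through two-point functions, that locates the reconstruction threshold on every graph and reduces on trees to that of [11]?
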